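# A Full Nesterov–Todd Step Feasible Interior-Point Method for Conic Optimization without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the full Nesterov–Todd step feasible interior-point method, for which Wang, Kong, Tao and Lesaja proved the iteration bound $\sqrt{2r}\log(\langle x^0,s^0\rangle/\varepsilon)$ over symmetric cones of rank $r$. We remove the symmetry assumption and, with a different right-hand side in the Newton system, halve the leading term. For every proper cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu\ge4$, and a strictly feasible start close to the central path, $1+\lceil\sqrt{\nu/2}\,\log(\langle x^0,s^0\rangle/\varepsilon)\rceil$ full steps suffice. Each step solves one linear system involving the constraints and uses the gradient and inverse Hessian of the barrier at $O(\log\nu)$ points. A variant with one such point per step, started in a smaller neighbourhood, has leading factor below $1.54\sqrt\nu$. Both results follow from a global inequality for self-concordant barriers, which replaces the spectral theory of Jordan algebras.

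## 1 Introduction

A conic optimization (CO) problem asks for the minimum of a linear function over an affine section of a convex cone. When the cone is symmetric, one speaks of symmetric optimization (SO). This class contains linear optimization (LO) as well as second-order cone and semidefinite optimization. It does not contain problems over exponential cones or general power cones.

Nesterov and Nemirovskii [1] showed that interior-point methods (IPMs) solve CO problems in $O(\sqrt\nu\log(1/\varepsilon))$ iterations, where $\nu$ is the parameter of a self-concordant barrier. The Nesterov–Todd (NT) scaling was introduced in [2], and Faybusovich [3] brought Euclidean Jordan algebras into the subject. For SO, the parameter of the standard barrier is the rank $r$.

The full-step feasible IPM of Roos et al. [4] was carried over from LO to SO by Gu et al. [5]. Wang et al. [6] enlarged its region of quadratic convergence and obtained the iteration bound

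$$\sqrt{2r}\,\log\frac{\langle x^0,s^0\rangle}{\varepsilon}.\tag{1}$$

Another full-step direction was proposed by Darvay [7] for LO and extended to SO by Wang and Bai [8], with a larger constant than in (1). Related constructions are the cone affine scaling method of Sturm and Zhang [9] and Permenter's parametrization of the iterates by a scaling point [10]. All of these analyses depend on the symmetry of the cone.

Primal-dual methods for nonsymmetric cones are developed in [11–16], among others. Of these, the full Newton step methods of Papp and Varga [14] are the closest to ours. The order $\sqrt\nu$ is retained in this setting, but the constants known to us are considerably larger than in (1). The smallest one we know for general barriers comes from Hildebrand's analysis of primal path following [17], which does not need homogeneity. His numerically computed parameters give about $4.6\sqrt\nu$ for full steps, and slightly less with damping.

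Iteration counts can also be lowered by changing the barrier [18] or by solving a nonlinear recentring problem in each iteration [19]. Here the barrier is given, and an iteration solves one constrained linear system with one right-hand side.

In this paper, we show that (1) needs neither symmetry nor the constant $\sqrt2$. We assume exact arithmetic, a logarithmically homogeneous self-concordant barrier and a strictly feasible, well-centred start. The results are as follows.

- With an exact scaling point, full NT-steps converge quadratically whenever a proximity measure $\sigma$ is less than $1$. This radius cannot be enlarged (Corollary 3.1 and Proposition 3.1).
- The factor $\sqrt{2r}$ in (1) can be replaced by $\sqrt{\max\{\nu,4\}/2}$, for every proper cone (Theorem 3.3). An adequate scaling point is found with $O(\log(2\nu))$ barrier evaluations, which involve neither the constraints nor the conjugate barrier.
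- With a single barrier evaluation per iteration, the factor is $\frac{20}{13}\sqrt\nu+\frac14$ (Theorem 3.4).

The order of the bound is unchanged. The gain lies in its scope and its constant.

For SO, our direction, proximity measure and quadratic convergence estimate reduce to those of [7, 8]. Our definition of the measure for general cones uses Fitzpatrick's function [20]. The interpretation of a scaling point as a projection onto the graph of the barrier gradient is due to Hildebrand [21], and Lemma 2.2 is closely related to his study of the reach of that graph. What is new here is the resulting analysis of the full step on arbitrary cones, and the iteration bounds.

The paper is arranged as follows. Section 2 collects facts about barriers and proves the inequalities we need. Section 3 describes and analyses the method. Section 4 contains closing remarks.

## 2 Preliminaries

Let $\mathcal V$ be a finite-dimensional Euclidean space. Let $\mathcal K\subset\mathcal V$ be a proper cone, that is, a closed, convex and pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual.

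Throughout, $F$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu$. Thus $F$ is convex and of class $C^3$ on $\operatorname{int}\mathcal K$, tends to $+\infty$ at the boundary, and satisfies

$$F(tw)=F(w)-\nu\log t\quad(t>0),\qquad |F'''(w)[h,h,h]|\le2\langle F''(w)h,h\rangle^{3/2}.$$

Then $\nu\ge1$ and $F''(w)$ is positive definite. We write

$$\langle h,k\rangle_w:=\langle F''(w)h,k\rangle,\qquad \|h\|_w:=\langle h,h\rangle_w^{1/2},\qquad \|s\|_w^*:=\langle s,F''(w)^{-1}s\rangle^{1/2}.$$

A *barrier evaluation* at $w$ means computing $F'(w)$ and a factorization of $F''(w)$.

**Lemma 2.1** (see [1] and Chap. 5 in [22]) *Let $w\in\operatorname{int}\mathcal K$. Then the following hold.*

(i) $F''(w)w=-F'(w)$ *and* $\|w\|_w^2=\nu$.

(ii) $|F'''(w)[h_1,h_2,h_3]|\le2\|h_1\|_w\|h_2\|_w\|h_3\|_w$.

(iii) *If $\|h\|_w<1$, then $w+h\in\operatorname{int}\mathcal K$, $F''(w)(w-h)\in\operatorname{int}\mathcal K^*$, and*

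$$\langle F'(w+h)-F'(w),h\rangle\le\frac{\|h\|_w^2}{1-\|h\|_w}.$$

The two inclusions in (iii) are the Dikin ellipsoid property of $F$ and of its conjugate.

For $w,z\in\operatorname{int}\mathcal K$, put

$$p:=z-w,\qquad q:=F''(w)^{-1}\big(F'(z)-F'(w)\big),\qquad D:=\langle F'(z)-F'(w),z-w\rangle.\tag{2}$$

Note that $D=\langle p,q\rangle_w\ge0$. The next lemma is the main tool of the paper. It places no restriction on the distance between $w$ and $z$.

**Lemma 2.2** *For all $w,z\in\operatorname{int}\mathcal K$,*

$$\|p-q\|_w\le D\qquad\text{and}\qquad\|p+q\|_w^2\le D^2+4D.$$

*Proof* Put $d:=p+q$ and $f:=q-p$. Since $\|d\|_w^2=\|f\|_w^2+4D$, it suffices to prove the first inequality.

Keep $z$ fixed, and regard $p,q,d,f$ and $D$ as functions of $w$. The vector field $d$ is of class $C^1$. Let $w(t)$ solve $\dot w=d$, starting at the given point. Along this curve,

$$\dot D=-\langle F''(w)d,p\rangle-\langle F''(w)q,d\rangle=-\|d\|_w^2\le-4D.\tag{3}$$

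By convexity,

$$D\ge B(w):=F(w)-F(z)-\langle F'(z),w-z\rangle\ge0.$$

The function $B$, extended by $+\infty$, is closed and convex, and $z$ is its only minimizer. Its sublevel sets are therefore compact subsets of $\operatorname{int}\mathcal K$. Together with (3), this shows that the curve exists for all $t\ge0$ and converges to $z$. In particular, $D\to0$ and $\|f\|_w\to0$.

Now let

$$V:=F''(w)f=F'(z)-F'(w)-F''(w)p.$$

As $\dot p=-d$, we have $\dot V=-F'''(w)[d,p,\cdot\,]$. Differentiating $\|f\|_w^2=\langle V,F''(w)^{-1}V\rangle$ and using $2p+f=d$, we obtain

$$\frac{\mathrm d}{\mathrm dt}\|f\|_w^2=-2F'''(w)[d,p,f]-F'''(w)[d,f,f]=-F'''(w)[d,d,f].$$

By Lemma 2.1(ii) and (3), for every $\xi>0$,

$$\frac{\mathrm d}{\mathrm dt}\sqrt{\xi+\|f\|_w^2}\ \ge\ -\frac{\|d\|_w^2\,\|f\|_w}{\sqrt{\xi+\|f\|_w^2}}\ \ge\ -\|d\|_w^2=\dot D.$$

Integration over $[0,\infty)$ gives $\sqrt{\xi+\|f\|_w^2}\le\sqrt\xi+D$ at the initial point. Letting $\xi\to0$ proves the lemma. □

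For $x,s\in\mathcal V$, define

$$Q(z)=Q_{x,s}(z):=\langle x-z,\ s+F'(z)\rangle,\qquad z\in\operatorname{int}\mathcal K.\tag{4}$$

Relative to a point $w\in\operatorname{int}\mathcal K$, we describe the pair $(x,s)$ by

$$g:=\tfrac12\big(x-F''(w)^{-1}s\big),\qquad a:=w-\tfrac12\big(x+F''(w)^{-1}s\big),\qquad\gamma:=\|g\|_w.\tag{5}$$

By Lemma 2.1(i), $x-z=g-a-p$ and $F''(w)^{-1}(s+F'(z))=q-g-a$. Hence

$$Q(w)=\|a\|_w^2-\gamma^2,\qquad Q(z)=Q(w)+\langle g,p+q\rangle_w+\langle a,p-q\rangle_w-D.\tag{6}$$

The following two lemmas bound $Q$ from above and from below.

**Lemma 2.3** *Let $\ell:=1-\|a\|_w$, and suppose $\gamma\le\ell$. Then, for every $z\in\operatorname{int}\mathcal K$,*

$$Q(z)\le Q(w)+2\Big(\ell-\sqrt{\ell^2-\gamma^2}\Big).$$

*Proof* From (6) and Lemma 2.2,

$$Q(z)-Q(w)\le\gamma\sqrt{D^2+4D}-\ell D.$$

The Cauchy–Schwarz inequality gives

$$\gamma\sqrt{D^2+4D}+2\sqrt{\ell^2-\gamma^2}\le\ell\,(D+2).$$

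Combining the two estimates yields the claim. □

**Lemma 2.4** *Let $\gamma>0$, $0\le\alpha<1$ and $z:=w+\alpha g/\gamma$. Then $z\in\operatorname{int}\mathcal K$ and*

$$Q(z)\ge Q(w)+2\alpha\gamma-\big(1+\|x-w\|_w\big)\frac{\alpha^2}{1-\alpha}.$$

*Proof* Since $a-g=w-x$, identity (6) can be written as

$$Q(z)-Q(w)=2\langle g,p\rangle_w+\langle w-x,p-q\rangle_w-D.$$

By Lemma 2.2, the right-hand side is at least $2\alpha\gamma-(1+\|x-w\|_w)D$. Lemma 2.1(iii) gives $z\in\operatorname{int}\mathcal K$ and $D\le\alpha^2/(1-\alpha)$. □

Every full step will produce a pair of the form treated in the next corollary.

**Corollary 2.1** *Let $\rho:=\|h\|_w<1$, $u:=\sqrt{1-\rho^2}$, $x:=w+h$ and $s:=F''(w)(w-h)$. Then*

(i) $Q_{x,s}(z)\le(1-u)^2$ *for every* $z\in\operatorname{int}\mathcal K$;

(ii) $\|s+F'(x)\|_x^*\le\rho^2+2(1-u)^2$.

*Proof* Here $a=0$ and $g=h$. Lemma 2.3 gives $Q(z)\le-\rho^2+2-2u=(1-u)^2$, which is (i).

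For (ii), let $\lambda:=\|s+F'(x)\|_x^*$, and assume $\lambda>0$. Use (5) with $x$ in place of $w$. Then $Q(x)=0$ and $2\gamma=\lambda$. Lemma 2.4 with $\alpha=1-(1+\lambda)^{-1/2}$ provides a point $z$ with

$$Q(z)\ge\alpha\lambda-\frac{\alpha^2}{1-\alpha}=\big(\sqrt{1+\lambda}-1\big)^2.$$

By (i), $\lambda\le(2-u)^2-1=\rho^2+2(1-u)^2$. □

*Remark 2.1* Since $s+F'(x)=F'(w+h)-F'(w)-F''(w)h$, part (ii) bounds the Newton decrement after a full Newton step. Its right-hand side equals $4-\rho^2-4\sqrt{1-\rho^2}$, which is Hildebrand's one-dimensional bound [17]. His bound in higher dimensions is larger: $0.1758$ against $0.1686$ at $\rho=0.3943$. That bound comes from a control problem which imposes self-concordance along the step only. Our argument also uses self-concordance away from this segment, together with the barrier property.

## 3 Full Nesterov–Todd Step Feasible Interior-Point Method

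We now formulate the method for an arbitrary proper cone. We then study the full step, the barrier update and the computation of the scaling point, and finally count the iterations.

### 3.1 The CO Problems

The primal and dual problems are

$$\text{(COP)}\qquad\min\{\langle c,x\rangle:\ Ax=b,\ x\in\mathcal K\},$$

$$\text{(COD)}\qquad\max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\in\mathcal K^*\}.$$

Here $A:\mathcal V\to\mathbb R^m$ is linear and surjective, and $A^{\mathrm T}$ is its adjoint. A feasible triple $(x,y,s)$ has duality gap $\langle x,s\rangle$. It is *strictly feasible* if $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$.

### 3.2 A Brief Outline of the Full NT-Step Feasible IPM

Let $(x,y,s)$ be strictly feasible and let $\mu>0$. Put

$$\bar x:=x/\sqrt\mu,\qquad\bar s:=s/\sqrt\mu.$$

From now on, $Q$, $g$, $a$ and $\gamma$ refer to the pair $(\bar x,\bar s)$. The triple is the $\mu$-centre if $s=-\mu F'(x)$, or equivalently if $\bar s=-F'(\bar x)$. We measure proximity to the centre by

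$$\sigma(x,s;\mu):=\Big(\sup_{z\in\operatorname{int}\mathcal K}Q(z)\Big)^{1/2}.\tag{7}$$

The supremum is nonnegative because $Q(\bar x)=0$. It is finite because

$$Q(z)=\langle\bar x,\bar s\rangle+\nu-T(z),\qquad T(z):=\langle\bar s,z\rangle-\langle F'(z),\bar x\rangle\ge0.\tag{8}$$

By the monotonicity of $F'$ and Lemma 2.4, it vanishes exactly at the $\mu$-centre.

The algorithm never evaluates $\sigma$, but a bound is easy to obtain. If $\lambda:=\|s/\mu+F'(x)\|_x^*\le1$, then at $w=\bar x$ we have $\|a\|_w=\gamma=\lambda/2$, and Lemma 2.3 gives

$$\sigma(x,s;\mu)\le1-\sqrt{1-\lambda}.\tag{9}$$

An *NT-scaling point* of $(x,s)$ is a point $w\in\operatorname{int}\mathcal K$ with $F''(w)x=s$, that is, with $\gamma=0$. Such a point exists without any symmetry assumption (cf. [2]). Indeed, convexity gives $T(z)\ge\langle\bar s,z\rangle+F(z)-F(\bar x)+\nu$. So $T$ attains its minimum, and at a minimizer $\bar s=F''(w)\bar x$. We shall only need a point with $\gamma\le\eta$, for a small tolerance $\eta$.

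Given $w$, the search direction is the unique solution of

$$A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta s=0,\qquad F''(w)\Delta x+\Delta s=-2\sqrt\mu\,F'(w)-F''(w)x-s.\tag{10}$$

This requires one solve with $AF''(w)^{-1}A^{\mathrm T}$. The full step is

$$(x^+,y^+,s^+):=(x,y,s)+(\Delta x,\Delta y,\Delta s).$$

For SO, take $F=-\log\det$, so that $\nu=r$. Then $F''(w)=P(w)^{-1}$, where $P$ is the quadratic representation, and the NT-scaling point is known in closed form. Let $e$ be the identity, and let $v=P(w)^{-1/2}\bar x=P(w)^{1/2}\bar s$ be the variance vector of [6]. After scaling, the right-hand side of the last equation in (10) is $2(e-v)$, whereas [6] uses $v^{-1}-v$. With $\tilde z=P(w)^{-1/2}z$, we have $T(z)=\langle v,\tilde z+\tilde z^{-1}\rangle$, which is smallest at $\tilde z=e$. So in this case

$$\sigma(x,s;\mu)=\|e-v\|_F.\tag{11}$$

The method for a general cone reads as follows.

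> **Input:**
>> an accuracy $\varepsilon>0$ and parameters $\tau,\theta,\eta\in(0,1)$;
>>
>> a strictly feasible $(x^0,y^0,s^0)$ with $\sigma(x^0,s^0;\mu^0)\le\tau$, where $\mu^0=\langle x^0,s^0\rangle/\nu$.
>
> **begin**
>> $(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
>>
>> **while** $\langle x,s\rangle>\varepsilon$ **do**
>>> *scaling:* set $w:=\bar x$, and while $\gamma>\eta$ replace $w$ by $w+g/(2+3\gamma)$, recomputing $g$ and $\gamma$ from (5);
>>>
>>> *full step:* solve (10) and set $(x,y,s):=(x^+,y^+,s^+)$;
>>>
>>> *update:* $\mu:=(1-\theta)\mu$.
>>
>> **end**
>
> **end**

Any other point $w$ with $\gamma\le\eta$ may replace the output of the scaling loop. For SO, one simply uses the exact NT-scaling point.

### 3.3 Analysis of the Full NT-Step Feasible IPM

The first lemma describes the new iterate for an arbitrary choice of $w$.

**Lemma 3.1** *For every $w\in\operatorname{int}\mathcal K$, there is $h\in\mathcal V$ such that*

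$$x^+=\sqrt\mu\,(w+h),\qquad s^+=\sqrt\mu\,F''(w)(w-h).$$

*Its norm $\rho:=\|h\|_w$ satisfies*

$$\rho\le\gamma+\sqrt{\gamma^2+Q(w)}\qquad\text{and}\qquad\langle x^+,s^+\rangle=\mu(\nu-\rho^2).\tag{12}$$

*Proof* Put $d_x:=\Delta x/\sqrt\mu$ and $d_s:=F''(w)^{-1}\Delta s/\sqrt\mu$. By (10),

$$\langle d_x,d_s\rangle_w=0,\qquad d_x+d_s=2a.$$

Hence $\|d_x-d_s\|_w=2\|a\|_w$. Let $h:=g+\frac12(d_x-d_s)$. From (5),

$$\bar x+d_x=w+h,\qquad F''(w)^{-1}\bar s+d_s=w-h.$$

Moreover, $\rho\le\gamma+\|a\|_w$, and $\|a\|_w^2=\gamma^2+Q(w)$ by (6). Finally, $\langle w+h,w-h\rangle_w=\nu-\rho^2$. □

In what follows, $\rho$ has the meaning given in Lemma 3.1. When $\rho<1$, we write $u:=\sqrt{1-\rho^2}$.

**Theorem 3.1** *If $\rho<1$, then the full step is strictly feasible and*

$$\sigma(x^+,s^+;\mu)\le1-\sqrt{1-\rho^2}.$$

*Proof* The linear constraints are preserved by (10). Lemmas 3.1 and 2.1(iii) show that $x^+$ and $s^+$ are interior points. The estimate is Corollary 2.1(i). □

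If $w$ is an NT-scaling point, then (12) gives $\rho\le\sigma(x,s;\mu)$. This proves the following.

**Corollary 3.1** *Let $\sigma:=\sigma(x,s;\mu)<1$, and let $w$ be an NT-scaling point. Then the full step is strictly feasible and*

$$\sigma(x^+,s^+;\mu)\le\frac{\sigma^2}{1+\sqrt{1-\sigma^2}}\le\sigma^2.$$

Next we include the update of $\mu$. It is convenient to write

$$1-\theta=(1+\kappa)^{-2},\qquad\kappa>0.\tag{13}$$

**Theorem 3.2** *If $\rho<1$ and $\mu^+=(1-\theta)\mu$, then*

$$\sigma(x^+,s^+;\mu^+)^2\le(\nu-1)\kappa^2+\big((1+\kappa)u-1\big)^2.$$

*Proof* Apply (8) to $(x^+,s^+)/\sqrt\mu$. By (12), the inner product of this pair is $\nu-1+u^2$. Theorem 3.1 then gives, for every $z$,

$$T(z)\ge(\nu-1+u^2)+\nu-(1-u)^2=2(\nu-1+u).$$

Replacing $\mu$ by $\mu^+$ multiplies both members of the pair by $1+\kappa$. So (8) yields

$$\sigma(x^+,s^+;\mu^+)^2\le(1+\kappa)^2(\nu-1+u^2)+\nu-2(1+\kappa)(\nu-1+u).$$

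The right-hand side equals the stated bound. □

We now fix the parameters. With $\bar\nu:=\max\{\nu,4\}$, let

$$\theta=1-\exp\big(-\sqrt{2/\bar\nu}\,\big),\qquad\eta=\frac1{20\bar\nu},\qquad\tau=\sqrt{\tfrac34-2\eta}.\tag{14}$$

Then $\tau^2\ge0.725$, so $\tau>0.85$. By (9), the starting condition holds in particular if $\|s^0/\mu^0+F'(x^0)\|_{x^0}^*\le0.97$.

**Corollary 3.2** *Assume (14), $\sigma(x,s;\mu)\le\tau$ and $\gamma\le\eta$. Then the full step is strictly feasible and $\sigma(x^+,s^+;\mu^+)\le\tau$.*

*Proof* Since $\tau^2\le\frac34-\sqrt3\,\eta$, estimate (12) gives

$$\rho\le\eta+\sqrt{\eta^2+\tau^2}\le\sqrt3/2.$$

Thus the step is strictly feasible and $u\in[\frac12,1]$. The bound in Theorem 3.2 is convex in $u$ and increasing in $\nu$. It therefore suffices to check it at $u=1$ and $u=\frac12$, with $\bar\nu$ in place of $\nu$.

Put $k:=1/\sqrt{2\bar\nu}\le1/\sqrt8$. Then $\kappa=\exp(k)-1\ge k$ and $\tau^2=\frac34-\frac15k^2$.

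For $u=1$, the bound is $\kappa^2/(2k^2)$. The ratio $\kappa/k$ increases with $k$ and equals $1.1995\ldots$ at $k=1/\sqrt8$. So the bound is at most $0.72<\tau^2$.

For $u=\frac12$, we use the elementary inequality

$$\log(1+\kappa)\ge\frac{2\kappa}{2+\kappa},\tag{15}$$

which here says that $\kappa/k\le1+\kappa/2$. The bound becomes

$$\frac{\kappa^2}{2k^2}-\kappa^2+\frac{(1-\kappa)^2}4\ \le\ \frac12\Big(1+\frac\kappa2\Big)^2-\kappa^2+\frac{(1-\kappa)^2}4\ =\ \frac34-\frac58\kappa^2\ \le\ \tau^2.$$

Both cases are settled. □

It remains to show that the scaling loop is short. We have not tried to optimize the constants in the next lemma.

**Lemma 3.2** *Let $\sigma:=\sigma(x,s;\mu)\le\sqrt3/2$ and $0<\eta\le1/8$. Then the scaling loop stays in $\operatorname{int}\mathcal K$ and uses at most $2+114\log(2/\eta^2)$ barrier evaluations.*

*Proof* At every $w$, (6) gives $\|a\|_w^2\le\gamma^2+\frac34$. Hence

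$$\|\bar x-w\|_w=\|g-a\|_w\le1+2\gamma.$$

Apply Lemma 2.4 with $\alpha=\gamma/(2+3\gamma)$, for which $\alpha/(1-\alpha)=\gamma/(2+2\gamma)$. The next point is interior, and $Q$ increases by at least

$$2\alpha\gamma-(2+2\gamma)\frac{\alpha^2}{1-\alpha}=\frac{\gamma^2}{2+3\gamma}.\tag{16}$$

This quantity increases with $\gamma$.

Put $E:=\sigma^2-Q(w)$. Since the loop starts with $Q=0$, we always have $0\le E\le\frac34$. There are two cases.

- If $\gamma\ge\frac18$, then (16) is at least $\frac1{152}\ge E/114$.
- If $\gamma<\frac18$, then $\|a\|_w\le\frac78$. Lemma 2.3 applies with $\ell\ge\frac18$ and gives $E\le2\gamma^2/\ell\le16\gamma^2$. So (16) is at least $8\gamma^2/19\ge E/38$.

After $j$ updates, therefore, $E\le\frac34\exp(-j/114)$. If the loop does not stop at that point, then $\gamma>\eta$, and (16) forces $E\ge8\eta^2/19$. This is possible only if $j\le114\log(2/\eta^2)$, which proves the bound. □

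We can now state the main result.

**Theorem 3.3** *Let $\mathcal K$ be any proper cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu$, and let $\theta,\eta,\tau$ be given by (14). Suppose that $(x^0,y^0,s^0)$ is strictly feasible, that $\sigma(x^0,s^0;\mu^0)\le\tau$ for $\mu^0=\langle x^0,s^0\rangle/\nu$, and that $0<\varepsilon<\langle x^0,s^0\rangle$. Then all iterates are strictly feasible, and the algorithm reaches $\langle x,s\rangle\le\varepsilon$ after at most*

$$1+\left\lceil\sqrt{\frac{\max\{\nu,4\}}2}\ \log\frac{\langle x^0,s^0\rangle}\varepsilon\right\rceil$$

*iterations. Each iteration solves (10) once and uses $O(\log(2\nu))$ barrier evaluations.*

*Proof* By Lemma 3.2, Corollary 3.2 and induction, every iteration starts at a strictly feasible point with $\sigma\le\tau$, and its scaling loop has the stated length. By (12), the gap after $j\ge1$ iterations is at most

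$$\nu\mu^0(1-\theta)^{j-1}=\langle x^0,s^0\rangle\exp\big(-(j-1)\sqrt{2/\bar\nu}\,\big).$$

The iteration bound follows. □

If $\mathcal K$ is a product of cones and $F$ is the sum of their barriers, a barrier evaluation splits over the factors. For products of three-dimensional exponential and power cones, the scaling loop thus costs $O(\dim\mathcal V\cdot\log(2\nu))$ arithmetic operations and elementary function evaluations.

The starting points allowed in [6] are covered at the price of two more steps. That paper uses the measure $\delta=\frac12\|v^{-1}-v\|_F$.

**Corollary 3.3** *Consider an SO problem of rank $r\ge2$ and a strictly feasible point with $\delta(x^0,s^0;\mu^0)\le2^{-1/4}$, where $\mu^0=\langle x^0,s^0\rangle/r$. For $0<\varepsilon<\langle x^0,s^0\rangle$, a gap of at most $\varepsilon$ is reached in at most*

$$3+\left\lceil\sqrt{\frac{\max\{r,4\}}2}\ \log\frac{\langle x^0,s^0\rangle}\varepsilon\right\rceil$$

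*full NT-steps, with no scaling loop.*

*Proof* If $\delta\le2^{-1/4}$, the full step of [6] is strictly feasible, produces the gap $r\mu$, and reduces $\delta$ to at most $\delta^2$ (Lemma 3.2 and Corollary 3.2 in [6]). Two such steps at $\mu^0$ give $\delta\le\frac12$ and leave the gap unchanged. Every eigenvalue $v_i$ of $v$ is then less than $2$, so

$$|1-v_i|=\frac{v_i}{1+v_i}\,|v_i^{-1}-v_i|\le\tfrac23|v_i^{-1}-v_i|.$$

By (11), $\sigma\le\frac23<\tau$. Now apply Theorem 3.3 with exact scaling points. □

When barrier evaluations are expensive, the scaling loop can be dropped. The Hessian is then taken at a multiple of the primal iterate, as in [14].

**Theorem 3.4** *Let $\mathcal K$ and $F$ be as in Theorem 3.3. Suppose that $(x^0,y^0,s^0)$ is strictly feasible, that $\|s^0/\mu^0+F'(x^0)\|_{x^0}^*\le\frac12$ for $\mu^0=\langle x^0,s^0\rangle/\nu$, and that $0<\varepsilon<\langle x^0,s^0\rangle$. Define $\theta$ by (13) with $\kappa=13/(40\sqrt\nu)$. Replace the scaling loop by $w:=x/\sqrt{\mu^-}$, where $\mu^-$ is the value of $\mu$ used in the preceding full step, and $\mu^-=\mu^0$ in the first iteration. Then all iterates are strictly feasible, and the algorithm stops after at most*

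$$1+\left\lceil\Big(\frac{20}{13}\sqrt\nu+\frac14\Big)\log\frac{\langle x^0,s^0\rangle}\varepsilon\right\rceil$$

*iterations, each with one barrier evaluation.*

*Proof* We show by induction that every step has $\rho\le\frac12$. In the first iteration, $w=\bar x$, $Q(w)=0$ and $\gamma\le\frac14$, so this follows from (12).

Suppose the preceding step had length $\rho_-\le\frac12$. Put $s':=s/\sqrt{\mu^-}$ and $u_-:=\sqrt{1-\rho_-^2}\ge\sqrt3/2$. Lemma 3.1 and Corollary 2.1(ii) give

$$\langle w,s'\rangle=\nu-\rho_-^2,\qquad\|s'+F'(w)\|_w^*\le\rho_-^2\Big(1+2\,\frac{1-u_-}{1+u_-}\Big)\le\frac{23}{20}\rho_-^2.$$

In the current iteration, $\bar x=(1+\kappa)w$ and $\bar s=(1+\kappa)s'$. Therefore

$$\gamma\le\tfrac{23}{40}(1+\kappa)\rho_-^2<\tfrac12,\qquad Q(w)=\nu\kappa^2-\kappa(1+\kappa)\rho_-^2.$$

Since $(1+\kappa)(\frac{23}{40}-\kappa)\le\frac{23}{40}$, we obtain

$$Q(w)+\gamma\le\nu\kappa^2+\tfrac{23}{40}\rho_-^2\le\tfrac{169}{1600}+\tfrac{23}{160}<\tfrac14.$$

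Thus $\gamma^2+Q(w)\le(\frac12-\gamma)^2$, and (12) gives $\rho\le\frac12$.

Strict feasibility follows from Theorem 3.1. After $j$ iterations, the gap is at most $\langle x^0,s^0\rangle(1+\kappa)^{-2(j-1)}$. By (15),

$$\frac1{2\log(1+\kappa)}\le\frac1{2\kappa}+\frac14=\frac{20}{13}\sqrt\nu+\frac14,$$

and the bound follows. □

Finally, the one-step estimates behind Theorem 3.3 are already attained in LO. In this sense, nothing is lost by allowing arbitrary cones.

**Proposition 3.1** *Let $\mathcal K=\mathbb R^\nu_+$ with $\nu\ge2$, let $F(x)=-\sum_i\log x_i$, and use exact scaling points.*

(i) *For every $\rho\in(0,1)$, there is an instance with $\sigma(x,s;\mu)=\rho$ in which equality holds in Theorems 3.1 and 3.2. For $\sigma(x,s;\mu)=1$, the full step may reach the boundary.*

(ii) *Suppose that, for some $\tau\in(0,1)$, the full step followed by the update preserves the condition $\sigma\le\tau$ on all instances. Then $\theta\le(1+o(1))\sqrt{2/\nu}$ as $\nu\to\infty$, uniformly in $\tau$.*

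*Proof* Let $e$ be the all-one vector and let $e_i$ be the unit vectors. Take

$$\mu=1,\qquad x=s=c=e+\rho e_2,\qquad y=0,$$

with the single constraint $x_1+x_2=2+\rho$. Then $w=e$, and $\sigma=\rho$ by (11). The solution of (10) has $\Delta x=\rho(e_1-e_2)$ and $\Delta s=-\rho(e_1+e_2)$. Hence

$$x^+=e+\rho e_1,\qquad s^+=e-\rho e_1.$$

For $\rho=1$, the point $s^+$ lies on the boundary. For $\rho<1$, the new variance vector is $(u,1,\dots,1)$, and the update multiplies it by $1+\kappa$. Together with (11), this proves (i).

For (ii), take $\rho=\tau$. Preservation requires

$$(\nu-1)\kappa^2\le1-u^2-\big((1+\kappa)u-1\big)^2\le\frac{(1+\kappa)^2}{1+(1+\kappa)^2},$$

where the last expression is the maximum of the middle one over $u\in\mathbb R$. It follows first that $\kappa\to0$, and then that $\kappa^2\le(1+o(1))/(2\nu)$. Since $\theta\le2\kappa$, (ii) follows. □

Part (ii) concerns the direction (10) and neighbourhoods of the form $\sigma\le\tau$. It is not a lower bound for all IPMs.

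## 4 Conclusions

We have extended the full NT-step feasible IPM from symmetric cones to all proper cones with a logarithmically homogeneous self-concordant barrier. From a strictly feasible, well-centred start, and for $\nu\ge4$, the leading factor of the iteration bound is $\sqrt{\nu/2}$. For SO, this is half of the factor in [6]. For other cones, the only additional work is a scaling loop of logarithmic length that does not involve the constraints. Without that loop, the leading factor is $\frac{20}{13}\sqrt\nu$. Lemma 2.2 supplies everything that was previously drawn from Jordan algebras, and its proof does not use homogeneity.

Two questions remain open here. One is whether the factor $\sqrt{\nu/2}$ can be reached with a single barrier evaluation per iteration. The other is whether Lemma 2.2 gives similar improvements for infeasible IPMs and for complementarity problems over nonsymmetric cones.

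## References

1. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
2. Nesterov, Y.E., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**(1), 1–42 (1997)
3. Faybusovich, L.: Euclidean Jordan algebras and interior-point algorithms. Positivity **1**, 331–357 (1997)
4. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. An Interior Point Approach. Wiley, Chichester (1997)
5. Gu, G., Zangiabadi, M., Roos, C.: Full Nesterov–Todd step infeasible interior-point method for symmetric optimization. Eur. J. Oper. Res. **214**(3), 473–484 (2011)
6. Wang, G.Q., Kong, L.C., Tao, J.Y., Lesaja, G.: Improved complexity analysis of full Nesterov–Todd step feasible interior-point method for symmetric optimization. J. Optim. Theory Appl. **166**(2), 588–604 (2015)
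7. Darvay, Z.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
8. Wang, G.Q., Bai, Y.Q.: A new full Nesterov–Todd step primal-dual path-following interior-point algorithm for symmetric optimization. J. Optim. Theory Appl. **154**(3), 966–985 (2012)
9. Sturm, J.F., Zhang, S.: An $O(\sqrt nL)$ iteration bound primal-dual cone affine scaling algorithm for linear programming. Math. Program. **72**(2), 177–194 (1996)
10. Permenter, F.: A geodesic interior-point method for linear optimization over symmetric cones. SIAM J. Optim. **33**(2), 1006–1034 (2023)
11. Tunçel, L.: Generalization of primal-dual interior-point methods to convex optimization problems in conic form. Found. Comput. Math. **1**, 229–254 (2001)
12. Nesterov, Y.: Towards non-symmetric conic optimization. Optim. Methods Softw. **27**(4–5), 893–917 (2012)
13. Skajaa, A., Ye, Y.: A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. Math. Program. **150**, 391–422 (2015)
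14. Papp, D., Varga, A.: Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization. Preprint (2025)
15. Dahl, J., Tunçel, L., Vandenberghe, L.: New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263 (2025)
16. Zhang, R.-J., Fu, W., Dai, Y.-H.: A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling. arXiv:2608.09206 (2026)
17. Hildebrand, R.: Optimal step length for the Newton method near the minimum of a self-concordant function. arXiv:2003.08650 (2020)
18. Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
19. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
20. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59–65 (1988)
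21. Hildebrand, R.: Scaling points and reach for non-self-scaled barriers. Conference paper (2018)
22. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
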